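# The Sharp Mesh-Independent Order 1/3 of Quadratic Penalties for Continuous Finite Element Boundary Controls in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossmann and Winkler proved that the quadratic penalty for control bounds converges linearly in the penalty parameter $s$, uniformly in the mesh size $h$, when the control is left undiscretized. We determine what remains of this principle when the control is a continuous piecewise polynomial and the penalty is integrated exactly. We consider boundary control on convex polygons with quasi-uniform meshes. Under local coercivity and consistency assumptions, the distance to the discrete constrained solution is $O(s^{1/3})$, uniformly in $h$, for every fixed degree. For linear elements it is $O(s+h^\beta s^{1/3})$ for every $\beta<3/2$. Already for a linear state equation, the exponents $1/3$ and $3/2$ cannot be increased, and no penalty with a nonnegative, monotone, Lipschitz generator does better. This obstruction is generic among the $L^2$ desired states for which the bound switches along a side of the polygon. For linear elements and linear-quadratic problems with a $d$-dimensional control region, the sharp order is $1/(2d+1)$.

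**Keywords:** optimal boundary control, quadratic penalty, mesh-independence, control discretization, lower bounds.

## 1. Introduction, problem formulation

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, and let $\alpha>0$, $b\in\mathbb R$, $y_d\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $U:=L^2(\Gamma)$, and $t_\pm:=\max\{0,\pm t\}$. We consider
$$J(u):=\tfrac12\|Su-y_d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|^2\to\min!\qquad\text{s.t.}\quad u\in U,\ u\le b. \tag{1}$$
Here $y=Su$ is the weak solution of
$$-\Delta y+f(\cdot,y)=0\ \text{ in }\Omega,\qquad \partial_ny+y=u\ \text{ on }\Gamma,$$
and $f$ is smooth and monotone in $y$, as in [7].

Let $V_h$ consist of the continuous piecewise polynomials of fixed degree $k\ge1$ on a quasi-uniform, shape-regular triangulation, and let $U_h:=V_h|_\Gamma$. Replacing $S$ by its Galerkin approximation $S_h$ gives $J_h$. We compare the solutions $\bar u_h$ and $u_h(s)$ of
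$$J_h(u)\to\min!\qquad\text{s.t.}\quad u\in U_h,\ u\le b\text{ on }\Gamma, \tag{2}$$
$$J_h(u)+\frac1{2s}\int_\Gamma(u-b)_+^2\to\min!\qquad\text{s.t.}\quad u\in U_h. \tag{3}$$

With $U$ in place of $U_h$, this is the variational discretization of [12]. For it, Grossmann and Winkler [7, 8] proved $\|u_h(s)-\bar u_h\|\le Cs$ with $C$ independent of $h$. This improves the order $1/2$ that follows from estimates of the objective (cf. [6]). Linear convergence is also classical for regular finite dimensional programs [9].

One might therefore expect order one for (2), (3), where the control is discretized in a standard way (cf. [2]). In fact even the order $1/2$ is lost. The multiplier of (2) can be a Dirac measure, and the integral penalty approximates such a measure slowly. We prove the following.

- Under Assumption 1 below, the error is at most $Cs^{1/3}$ for every $k$. For $k=1$ it is at most $C(s+h^\beta s^{1/3})$ for every $\beta<3/2$ (Theorems 1 and 2).
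- For $f=0$ and every $k$, neither $1/3$ nor $3/2$ can be increased, even by passing to another nonnegative, monotone, Lipschitz penalty generator. This holds on any given quasi-uniform mesh sequence, with a fixed desired state that is generic in an open subset of $L^2(\Omega)$ (Theorem 3).
- For $f=0$ and $k=1$, smooth data do not restore the principle. One regular junction point inside a side forces an order of at most $2/3$ on suitable quasi-uniform meshes (Theorem 4).
- For linear elements and linear-quadratic problems with a $d$-dimensional control region, the sharp order is $1/(2d+1)$ (Theorem 5).

The closest earlier idea is due to Hintermüller, Schiela and Wollner [11]. For state constraints, they obtain fractional rates by combining an $L^1$ bound on the penalty multiplier with the smoothness of the state. For our problem that argument bounds the violation by $O(s^{1/2})$ and the error by $O(s^{1/4})$. The order $1/3$ needs a further step, in which narrow peaks are removed.

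Joint estimates in $h$ and the penalty parameter are known for contact and obstacle problems [3, 10], where they measure the distance to the continuous solution. A different defect of higher order controls, caused by imposing bounds only on coefficients, is described in [14]. We know of no earlier determination of the order for (2), (3).

## 2. Basics

Let $\bar u$ be a local solution of (1), and let $\bar p$ be its adjoint state, so that $\nabla J(\bar u)=\alpha\bar u+\bar p|_\Gamma$. Since $\Omega$ is convex, $\bar p\in H^2(\Omega)$ [5]. With $q:=-\bar p|_\Gamma/\alpha-b$, the optimality condition reads
$$\bar u=b-q_-,\qquad \bar\lambda:=-\nabla J(\bar u)=\alpha q_+ . \tag{4}$$
The next hypothesis takes the place of Assumptions 1 and 2 of [7].

**Assumption 1.** *There are a closed ball $B\subset U$ around $\bar u$ and constants $\gamma,L,C>0$ such that, for all small $h$, the gradient $\nabla J_h$ is $\gamma$-strongly monotone and $L$-Lipschitz on $B$, and $\|\nabla J_h(\bar u)-\nabla J(\bar u)\|\le Ch^{3/2}$.*

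For $f=0$ this holds with $B=U$ and $\gamma=\alpha$. Indeed, the usual $H^1$ and $L^2$ error estimates and the trace inequality
$$\|w\|^2\le C\|w\|_{0,\Omega}\|w\|_{1,\Omega} \tag{5}$$
give $\|S-S_h\|=\|S^*-S_h^*\|\le Ch^{3/2}$. In general, $\bar u_h$ and $u_h(s)$ denote the unique minimizers of (2) and (3) within $B$.

We parametrize $\Gamma$ by arc length and number the boundary vertices $x_j$ cyclically. We assume that there are at least nine of them. Let $\phi_j$ be the piecewise affine hat functions, $I_h$ the piecewise affine interpolation, and $P_h$ the orthogonal projection onto $U_h$. Put $\omega_j^n:=[x_{j-n},x_{j+n}]$. Constants $c,C>0$ are independent of $h$ and $s$ unless stated otherwise. We fix $\beta\in(1,3/2)$.

**Lemma 1.** *Let $\kappa_j$ be the sum of the errors of best uniform approximation of $q_+$ and $q_-$ by affine functions on $\omega_j^4$. Then*
$$\sum_jh\kappa_j^2\le Ch^{2\beta},\qquad \max_{\omega_j^4}q_\pm\le C\Big(\min_{\omega_j^3}q_\pm+\kappa_j\Big). \tag{6}$$

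*Proof.* The function $q$ is continuous and belongs to $H^{3/2}$ on each side. Since $\beta-1<1/2$, it is a periodic $H^\beta$ function of arc length. The map $w\mapsto|w|$ is bounded on $H^\beta(\mathbb R)$ for $0<\beta<3/2$ [1]. Localizing with nonnegative cut-off functions, we get $q_\pm\in H^\beta$.

Let $w=q_\pm$, and let $l$ be its affine interpolant on $\omega=\omega_j^4$. Then
$$\|w-l\|_{\infty,\omega}^2\le|\omega|\int_\omega|w'-l'|^2\le|\omega|^{2\beta-1}\iint_{\omega\times\omega}\frac{|w'(x)-w'(t)|^2}{|x-t|^{2\beta-1}}\,dx\,dt.$$
Summation gives the first estimate.

If $l$ is a best approximation of $w$, then $l+\kappa_j$ is affine and $0\le w\le l+\kappa_j\le w+2\kappa_j$ on $\omega_j^4$. For an affine function that is nonnegative on $\omega_j^4$, the maximum there is at most $C$ times the minimum on $\omega_j^3$. This gives the second estimate. □

Throughout we use the abbreviations
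$$\bar v:=\bar u_h-b,\qquad v:=u_h(s)-b,\qquad e:=v-\bar v,\qquad \nu:=v_+/s,$$
$$\bar\ell:=-P_h\nabla J_h(\bar u_h),\qquad \ell:=-P_h\nabla J_h(u_h(s)).$$
The following preliminary estimate uses Falk's technique [4].

**Lemma 2.** *Under Assumption 1, for small $h$,*
$$\|\bar v+q_-\|+\|\bar\ell-\alpha q_+\|\le Ch^\beta,\qquad \|u_h(s)-\bar u\|\le C(h^\beta+s^{1/2}).$$

*Proof.* Put $w:=I_h\bar u\le b$. Lemma 1 gives $\|w-\bar u\|+\|\bar\lambda-P_h\bar\lambda\|\le Ch^\beta$. In particular $w\in B$ for small $h$.

The product $q_+I_hq_-$ vanishes on every edge on which $q$ has no zero. On an edge $[x_j,x_{j+1}]$ containing a zero, it is at most $C\kappa_j^2$ by (6). Hence $(\bar\lambda,b-w)\le Ch^{2\beta}$.

Testing the variational inequality for $u=u_h(s)$ with $w$ yields
$$\begin{aligned}\gamma\|u-w\|^2&\le(\nabla J_h(w)+\bar\lambda,w-u)+(\bar\lambda,b-w)+(\bar\lambda,u-b)-\tfrac1s\|(u-b)_+\|^2\\&\le Ch^\beta\|u-w\|+Ch^{2\beta}+\tfrac s4\|\bar\lambda\|^2.\end{aligned}$$
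For $u=\bar u_h$ we have $(\bar\lambda,u-b)\le0$, and the same estimate holds without the terms containing $s$. The bound for $\bar\ell$ now follows from Assumption 1. □

Call $\tilde\ell\in U_h$ *positive* if $(\tilde\ell,w)\ge0$ for all $0\le w\in U_h$. Call $(\tilde v,\tilde\ell)\in U_h^2$ *complementary* if $\tilde v\le0$, $\tilde\ell$ is positive and $(\tilde\ell,\tilde v)=0$.

For small $h$ and $s$, both minimizers lie in the interior of $B$ by Lemma 2. Thus the pair $(\bar v,\bar\ell)$ is complementary, and
$$\ell=P_h\nu,\qquad \gamma\|e\|^2\le(\bar\ell-\ell,e),\qquad\|\bar\ell-\ell\|\le L\|e\|. \tag{7}$$
Moreover, $v$, $\ell$ and $\bar\ell$ are uniformly bounded in $U$.

**Lemma 3.** *In this situation let $\tilde v,\tilde\ell\in U_h$, with $\tilde\ell$ positive and $(\tilde\ell,\tilde v)\ge0$. Then*
$$\|e\|^2\le C\big(\|v-\tilde v\|^2+\|\ell-\tilde\ell\|^2+(\bar\ell,\tilde v)_+\big).$$

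*Proof.* Let $\eta:=\|v-\tilde v\|+\|\ell-\tilde\ell\|$. By (7),
$$\gamma\|e\|^2\le(\bar\ell-\tilde\ell,\tilde v-\bar v)+C\eta(\|e\|+\eta).$$
The first term on the right is at most $(\bar\ell,\tilde v)$, because $(\bar\ell,\bar v)=0$ and $(\tilde\ell,\bar v)\le0\le(\tilde\ell,\tilde v)$. Young's inequality finishes the proof. □

## 3. Upper bounds for the quadratic penalty method

The largest violations of the bound occur in narrow peaks at vertices. We cut these peaks out and stretch the remainder of each edge, which preserves the polynomial degree.

**Theorem 1.** *Let $k\ge1$ and let Assumption 1 hold. There are $C,h_0,s_0>0$ such that*
$$\|u_h(s)-\bar u_h\|\le Cs^{1/3}\qquad\text{for all }h\le h_0,\ 0<s\le s_0.$$

*Proof.* Let $\rho:=s^{1/3}\le1/4$ and
$$M_j:=\max_{\omega_j^2}|v|+h^{-1}\int_{\omega_j^2}\nu.$$
Since $\nu\ge0$ and $(\nu,\phi_i)=(\ell,\phi_i)$, inverse estimates give
$$\sum_jhM_j^2\le C(\|v\|^2+\|\ell\|^2)\le C. \tag{8}$$

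Call a vertex $z$ a *peak* if $v(z)>0$ and, in each of the two edges $T$ at $z$, the function $v$ has a zero within distance $\rho|T|$ of $z$. Let $Z$ be the union of the components of $\{v>0\}$ that contain a peak.

For each edge $T$, let $\Phi_T$ be the increasing affine map of $T$ onto the interval $T\setminus Z$. Define $\tilde v:=v\circ\Phi_T$ on $T$. At a peak both one-sided values of $\tilde v$ are zero, and at any other vertex both equal the value of $v$. Hence $\tilde v\in U_h$.

Let $\Psi:\Gamma\to\Gamma$ equal $\Phi_T^{-1}$ on $T\setminus Z$ and send each component of $Z$ to its peak. Define $\tilde\ell\in U_h$ by
$$(\tilde\ell,w)=\int_\Gamma\nu\,(w\circ\Psi)\qquad\forall w\in U_h.$$
Then $\tilde\ell$ is positive and $(\tilde\ell,\tilde v)=\int_{\Gamma\setminus Z}\nu v\ge0$. Both $\Phi_T$ and $\Psi$ move points within their edge by at most $\rho|T|$. Inverse estimates and (8) therefore give
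$$\|v-\tilde v\|+\|\ell-\tilde\ell\|\le C\rho. \tag{9}$$

It remains to bound $\tilde v$ from above. Let $\Lambda_T$ be the mean of $\nu$ on $T$, and let $I$ be a component of $\{v>0\}\cap T$. If $|I|\ge\rho|T|$, equivalence of norms for polynomials gives
$$\max_Iv\le\frac C{|I|}\int_Iv\le\frac{Cs\Lambda_T}\rho=C\rho^2\Lambda_T. \tag{10}$$

Now suppose that $|I|<\rho|T|$ and $I\cap Z=\emptyset$. An endpoint $z$ of $I$ with $v(z)>0$ must be a vertex that is not a peak, and the other endpoint is then a zero of $v$. So (10) applies to the component at $z$ in the neighbouring edge $T'$, and $v(z)\le C\rho^2\Lambda_{T'}$. Consequently
$$\max_Iv\le\max_{\partial I}v+\tfrac18|I|^2\max_T|v''|\le C\rho^2M_j$$
for either endpoint $x_j$ of $T$.

We have shown that $\tilde v\le C\rho^2\sum_jM_j\phi_j$. Positivity of $\bar\ell$ and (8) give $(\bar\ell,\tilde v)\le C\rho^2$. Lemma 3 and (9) yield $\|e\|\le C\rho$. □

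For linear elements we can also quantify how the order one of [7] reappears as $h\to0$.

**Theorem 2.** *Let $k=1$, $\beta\in(1,3/2)$, and let Assumption 1 hold. There are $C,h_0,s_0>0$ such that*
$$\|u_h(s)-\bar u_h\|\le C\big(s+h^\beta s^{1/3}\big)\qquad\text{for all }h\le h_0,\ 0<s\le s_0.$$

*Proof.* Put
$$v_j:=v(x_j),\qquad g_j:=(v_j)_-,\qquad\mu_j:=\frac{(\ell,\phi_j)}{(1,\phi_j)}\ge0,\qquad r_j:=|\min\{\mu_j,-v_j\}|\le|v_j|.$$
At each vertex, replace the smaller of $\mu_j$ and $-v_j$ by zero. This produces a complementary pair $(\tilde v,\tilde\ell)$. Lemma 3 then gives a residual bound of the type familiar from complementarity problems [13]:
$$\|e\|^2\le C\sum_j(1,\phi_j)\,r_j^2. \tag{11}$$

Consider an edge $T$ on which $v$ has the endpoint values $\delta>0$ and $-g\le0$, and put $t:=\delta/(\delta+g)$. The mean of $\nu$ on $T$ is $\Lambda=\delta t/(2s)$. If $\phi$ is the hat function of the nonpositive endpoint, the mean of $\nu\phi$ is $t\Lambda/3$. Also $gt^2\le\delta t=2s\Lambda$. If instead both endpoint values are positive, each of them is at most $2s\Lambda$. With $\hat\mu_j:=\max_{|i-j|\le1}\mu_i$, these facts imply
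$$g_j\mu_j^2\le Cs\hat\mu_j^3,\qquad (v_j)_+^2\le Cs\hat\mu_j\big((v_j)_++g_{j+1}\big). \tag{12}$$

Define $Q_j:=\max_{\omega_j^4}|q|$ and
$$\varepsilon_j:=\kappa_j+\max_{|i-j|\le2}\Big(|v_i+q_-(x_i)|+\Big|\mu_i-\alpha\frac{(q_+,\phi_i)}{(1,\phi_i)}\Big|\Big).$$
Lemmas 1 and 2 and (7) give $\sum_jh\varepsilon_j^2\le C(h^\beta+\|e\|)^2$. We fix a sufficiently large $C_0$ and distinguish three cases.

(a) $Q_j\le C_0\varepsilon_j$. Then $|v_i|+\mu_i\le C\varepsilon_j$ for $|i-j|\le2$. If $v_j\le0$, then (12) gives $r_j^3\le g_j\mu_j^2\le Cs\varepsilon_j^3$. Otherwise it gives $r_j=v_j\le Cs^{1/2}\varepsilon_j$.

(b) $Q_j>C_0\varepsilon_j$ and $Q_j=\max_{\omega_j^4}q_-$. By (6), $q_-\ge cQ_j>\varepsilon_j$ on $\omega_j^3$. Hence $v<0$ on $\omega_j^1$, and $\mu_j=r_j=0$.

(c) $Q_j>C_0\varepsilon_j$ and $Q_j=\max_{\omega_j^4}q_+$. By (6), $cQ_j\le\mu_i\le CQ_j$ for $|i-j|\le2$. The first inequality in (12) gives $g_i\le CsQ_j$ for $|i-j|\le1$. The second then gives $(v_j)_+\le CsQ_j$. Thus $r_j\le CsQ_j$.

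In every case $r_j\le C(sQ_j+s^{1/3}\varepsilon_j)$. Since $q$ is bounded, (11) yields
$$\|e\|\le Cs+Cs^{1/3}(h^\beta+\|e\|).$$
For small $s$ the last term can be absorbed. □

**Remark 1.** For $k=1$, Lemma 2 and Theorem 2 still give the total error $\|u_h(s)-\bar u\|\le C(s+h^\beta)$. The loss of order concerns the convergence to the discrete solution, which is the subject of the mesh-independence principle.

The loss is caused by exact integration. For $f=0$ and $k=1$, the trapezoidal rule applied to the penalty gives $\mu_j=(v_j)_+/s$. Then $r_j=s\mu_j$, and (11) restores $\|e\|\le Cs$.

## 4. An order barrier for Lipschitz penalties

In this section and the next, $f=0$. Let $\mathcal P$ be the set of nondecreasing functions $\psi:\mathbb R\to[0,\infty)$ with Lipschitz constant at most one. Following the description of penalties by generators in [7, 9], let $u_h^\psi(s)\in U_h$ be the unique solution of
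$$\big(\nabla J_h(u)+\psi((u-b)/s),\,w\big)=0\qquad\forall w\in U_h.$$
Problem (3) corresponds to $\psi(t)=t_+$. Other Lipschitz constants amount to a rescaling of $s$. Our lower bounds are uniform in $\psi$, so they also cover generators chosen in dependence on $h$, $s$ and the data.

**Lemma 4.** *Put $D_j:=\|\bar v\|_{L^2(\omega_j^1)}+h^{-1/2}(\bar\ell,\phi_{j-1}+\phi_{j+1})$. There is $c_0>0$, independent of $y_d$, such that for all $j$, $\psi\in\mathcal P$ and $s\in(0,1]$,*
$$\|u_h^\psi(s)-\bar u_h\|\ge c_0h^{-1/2}(\bar\ell,\phi_j)\,s^{1/3}-D_j.$$

*Proof.* In this proof let $v:=u_h^\psi(s)-b$, $e:=v-\bar v$ and $\nu:=\psi(v/s)\ge0$. As in (7), $\|P_h\nu-\bar\ell\|\le L\|e\|$. Put $E:=\|e\|+D_j$ and $\omega:=\omega_j^1$, and take $x_j=0$.

We have $\|v\|_{L^2(\omega)}\le E$, and $|x|\le h(\phi_{j-1}+\phi_{j+1})$ on $\omega$. Therefore
$$|\nu'|\le A:=Cs^{-1}h^{-3/2}E\ \text{ a.e. on }\omega,\qquad\int_\omega|x|\nu\le Ch^{3/2}E.$$
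Let $r$ be $s^{1/3}/2$ times the length of the shorter edge at $x_j$. Compare $\nu$ on $[0,r]$ with $\nu$ on $[r,2r]$, and likewise on the left. This gives
$$\int_\omega\nu\le2Ar^2+2\int_{\omega\cap\{|x|\ge r\}}\nu\le2Ar^2+\frac2r\int_\omega|x|\nu\le Cs^{-1/3}h^{1/2}E.$$
Hence $(\bar\ell,\phi_j)\le\int_\omega\nu+Ch^{1/2}\|e\|\le Cs^{-1/3}h^{1/2}E$. □

**Lemma 5.** *Let $(\bar v,\bar\ell)$ be the solution pair of (2) for $y_d$. Every complementary pair $(\tilde v,\tilde\ell)$ is the solution pair for some $\tilde y_d$ with*
$$\|\tilde y_d-y_d\|_{0,\Omega}\le Ch^{-3/2}\big(\|\tilde v-\bar v\|+\|\tilde\ell-\bar\ell\|\big).$$

*Proof.* We have $\nabla J_h(u)=\alpha u+S_h^*(S_hu-y_d)$, and $S_h^*$ maps into $U_h$. By convexity it suffices to take $\tilde y_d=y_d+z$, where
$$S_h^*z=\zeta:=(\alpha+S_h^*S_h)(\tilde v-\bar v)+\tilde\ell-\bar\ell.$$
Extend $\zeta$ to $p\in V_h$ by zero interior nodal values, so that $\|p\|_{0,\Omega}\le Ch^{1/2}\|\zeta\|$. Define $z\in V_h$ by
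$$(z,w)_\Omega=(\nabla p,\nabla w)_\Omega+(p,w)\qquad\forall w\in V_h.$$
Then $S_h^*z=p|_\Gamma=\zeta$, and inverse estimates give $\|z\|_{0,\Omega}\le Ch^{-2}\|p\|_{0,\Omega}$. □

Let $\mathcal D$ be the set of $y_d\in L^2(\Omega)$ for which $q$ takes both signs on some side of $\Omega$. It is open, because $q\in C(\Gamma)$ depends continuously on $y_d$.

By (4), every $p\in H^2(\Omega)$ with $\partial_np+p=0$ is the optimal adjoint state for
$$y_d=S\min\{b,-p|_\Gamma/\alpha\}+\Delta p. \tag{13}$$
By the trace theorem, every $H^{3/2}$ function supported in a fixed compact subinterval of an open side is the trace of such a $p$, with a corresponding norm bound. In particular, $\mathcal D$ is nonempty.

**Theorem 3.** *Let $f=0$ and $k\ge1$.*

*(i) Let $b=0$. On every mesh of the family there is a desired state with $\|y_d\|_{0,\Omega}\le1$ such that*
$$\|u_h^\psi(s)-\bar u_h\|\ge c\,h^{3/2}s^{1/3}\qquad\forall s\in(0,1],\ \psi\in\mathcal P.$$

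*(ii) Let $b\in\mathbb R$. Let a quasi-uniform mesh sequence with $h_n\to0$, positive numbers $\epsilon_n\to0$ and numbers $s_n\in(0,1]$ be given. For every $y_d$ in a dense $G_\delta$ subset of $\mathcal D$, there are infinitely many $n$ with*
$$\|u_{h_n}^\psi(s)-\bar u_{h_n}\|\ge\epsilon_nh_n^{3/2}s^{1/3}\qquad\forall s\in[s_n,1],\ \psi\in\mathcal P. \tag{14}$$

*Proof.* A measure of total variation $m$ is represented on $U_h$ by a function of norm at most $Ch^{-1/2}m$.

(i) For $y_d=0$ the solution pair is $(0,0)$. Apply Lemma 5 with $\tilde v=0$ and with $\tilde\ell$ representing $c_1h^2\delta_{x_j}$. For small $c_1>0$ the resulting desired state has norm at most one. For it $D_j=0$, and Lemma 4 gives the assertion.

(ii) Let $G_n$ be the set of $y_d$ for which some vertex of the $n$-th mesh satisfies
$$\big(c_0h_n^{-1/2}(\bar\ell,\phi_j)-\epsilon_nh_n^{3/2}\big)s_n^{1/3}>D_j.$$
This set is open, and its elements satisfy (14) by Lemma 4. By Baire's theorem it suffices to show that $\operatorname{dist}(y_d,G_n)\to0$ for all $y_d$ in a dense subset of $\mathcal D$.

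*Step 1: the desired states for which $q$ vanishes on an arc are dense in $\mathcal D$.* Let $y_d\in\mathcal D$, and let $x^*$ be a zero of $q$ inside a side.

The only elements of $H^{-3/2}(\mathbb R)$ supported at $x^*$ are the multiples of $\delta_{x^*}$, because $\int\xi^2(1+\xi^2)^{-3/2}d\xi=\infty$. By the Hahn–Banach theorem, every $H^{3/2}$ function vanishing at $x^*$ is therefore a limit of functions vanishing near $x^*$.

After localization we obtain functions $\zeta_m\to0$ in $H^{3/2}$, supported in a fixed compact subinterval of the open side, with $\zeta_m=q$ near $x^*$. Lift $\alpha\zeta_m$ to $p_m\in H^2(\Omega)$ with $\partial_np_m+p_m=0$ and $p_m\to0$ in $H^2(\Omega)$. Inserting $\bar p+p_m$ into (13) gives desired states that converge to $y_d$. For them, $q$ is replaced by $q-\zeta_m$, which vanishes near $x^*$.

*Step 2: insertion of a Dirac multiplier.* Let $q=0$ on an arc, and write $h=h_n$. For large $n$ the arc contains at least $c/h$ disjoint patches $\omega_j^3$. By Lemma 2 with $\beta=5/4$, one of them satisfies
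$$\|\bar v\|_{L^2(\omega_j^3)}+\|\bar\ell\|_{L^2(\omega_j^3)}\le Ch^{7/4}.$$
Since $1\in U_h$, the positive functional $\bar\ell$ extends to a nonnegative measure $\lambda$ on $\Gamma$. By complementarity, $\lambda$ is concentrated on $\{\bar v=0\}$. For $O:=(x_{j-2},x_{j+2})$ we have
$$\lambda(O)\le\sum_{|i-j|\le2}(\bar\ell,\phi_i)\le Ch^{9/4}.$$

Let $\tilde v\in U_h$ equal $\bar v$ outside $O$, vanish on $\omega_j^1$, and be affine on the two remaining edges. Let $\tilde\ell$ represent the measure
$$\lambda|_{\Gamma\setminus O}+2c_0^{-1}\epsilon_nh^2\,\delta_{x_j}.$$
This pair is complementary. It has $D_j=0$ and $(\tilde\ell,\phi_j)=2c_0^{-1}\epsilon_nh^2$, so it satisfies the inequality defining $G_n$. Its distance from $(\bar v,\bar\ell)$ is at most $C(h^{7/4}+\epsilon_nh^{3/2})$. Lemma 5 gives
$$\operatorname{dist}(y_d,G_n)\le C(h_n^{1/4}+\epsilon_n)\to0.\qquad\square$$

**Remark 2.** Choose $\epsilon_n=1/(1+|\log h_n|)$ and $s_n=\exp(-1/h_n)$, and evaluate (14) at $s=s_n$. For a generic fixed $y_d\in\mathcal D$, no estimate
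$$\|u_h(s)-\bar u_h\|\le C\big(h^{-N}s^\theta+h^{\beta'}s^{1/3}\big),\qquad\theta>\tfrac13,\quad\beta'>\tfrac32,\quad N\ge0,$$
can then hold for all small $s$ and all fine meshes of the sequence. Thus the exponents in Theorems 1 and 2 cannot be raised beyond $1/3$ and $3/2$. Even a constant growing polynomially in $1/h$ does not permit a higher order in $s$.

## 5. Regular junction points

The desired states in Theorem 3 may be rough. The next result shows that order one also fails for smooth, nondegenerate problems, on suitably chosen meshes.

**Theorem 4.** *Let $f=0$ and $k=1$. Suppose that $q$ has a zero $x^*$ inside a side, and that $q$ is differentiable there with $q'(x^*)\ne0$. Then there is a quasi-uniform sequence of triangulations with $h\to0$ on which*
$$\|u_h(s)-\bar u_h\|\ge c\,h^{3/2}s^{2/3}\qquad\forall s\in(0,1].$$

*Proof.* Orient $\Gamma$ so that $\sigma:=q'(x^*)>0$.

*Step 1: the meshes.* Take a fine triangulation from a quasi-uniform family. Let $T$ be a boundary edge containing $x^*$, let $H:=|T|$, and let $K$ be the triangle at $T$. Shift all vertices parallel to $T$ by $t\chi$, where $|t|\le H$ and $\chi$ is a fixed smooth cut-off, equal to one near $x^*$ and zero near the other sides. For small $H$ this gives a continuous, uniformly quasi-uniform family of meshes in which $x^*$ takes every relative position $\theta\in[0,1/2]$ in $T$.

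Let $R\ge3$ be an integer. Subdivide every triangle except $K$ into $R^2$ congruent triangles. In $K$, join the barycentre to all vertices now lying on $\partial K$, leaving $T$ undivided. For fixed $R$ these meshes are quasi-uniform, with $h$ comparable to $H$. Write $T=[x_j,x_{j+1}]$. All other boundary edges have length comparable to $H/R$.

In Steps 2 and 3, constants are independent of $R$ unless marked otherwise.

*Step 2: the discrete adjoint.* We have $\bar\ell=\alpha(q_h-\bar v)$ with
$$q_h:=-S_h^*(S_h\bar u_h-y_d)/\alpha-b.$$
Let $p_h$ be the Ritz projection of $\bar p$. Interpolation gives, uniformly in $\theta$,
$$\|\bar p-p_h\|_{1,\Omega}\le CH/R+C_RH\|\bar p\|_{2,K}=CH/R+o(H).$$
Since $V_h$ contains the space of the unrefined mesh, duality gives $\|\bar p-p_h\|_{0,\Omega}\le CH\|\bar p-p_h\|_{1,\Omega}$. By (5), $\|\bar p-p_h\|\le CH^{3/2}/R+o(H^{3/2})$.

The remaining part of $\alpha(q-q_h)$ is $S_h^*(S_h\bar u_h-S\bar u)$. The operators $S_h^*:L^2(\Omega)\to L^\infty(\Gamma)$ are bounded uniformly in $h$, by $H^2$ regularity and an inverse estimate. So Lemma 2 bounds this part pointwise by $C_RH^{5/4}$. For $H\le H_0(R)$ we conclude that
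$$\int_{x_{j-2}}^{x_{j+4}}|q_h(x)-\sigma(x-x^*)|\,dx\le CH^2/R. \tag{15}$$

*Step 3: a degenerate vertex.* Put
$$a_i:=-\frac{\bar v(x_i)}{\sigma H},\qquad n_i:=\frac{(\bar\ell,\phi_i)}{\alpha\sigma H^2}.$$
Then $a_i,n_i\ge0$ and $a_in_i=0$. If $a_i>0$, the equation $n_i=0$ and $\bar v\le0$ imply $|\bar v(x_i)|\,\|\phi_i\|^2\le(|q_h|,\phi_i)$. By (15), $a_i\le C$ for $j-1\le i\le j+3$.

The short edges therefore contribute only $O(1/R)$ to $n_j$, $n_{j+1}$ and $n_{j+2}$. Integration over $T$ gives
$$n_j=\tfrac16-\tfrac\theta2+\tfrac13a_j+\tfrac16a_{j+1}+O(1/R),$$
$$n_{j+1}\ge\tfrac13-\tfrac\theta2-O(1/R),\qquad n_{j+2}=O(1/R).$$
Fix $R$ so large that each remainder is at most $1/48$ in modulus. Then $n_{j+1}-n_{j+2}\ge1/24$, and hence $a_{j+1}=0$.

The quantity $n_j-a_j/3$ depends continuously on $\theta$. It is positive at $\theta=0$ and negative at $\theta=1/2$. Choose $\theta$ where it vanishes. Complementarity then gives $n_j=a_j=0$, so that
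$$\bar v=0\text{ on }T,\qquad(\bar\ell,\phi_j)=0,\qquad(\bar\ell,\phi_{j+1}-\phi_j-\phi_{j+2})\ge cH^2. \tag{16}$$

*Step 4: the error.* Write $\|e\|=\tau H^{3/2}$. We may assume that $\tau$ is below a small fixed constant, since otherwise the assertion holds. By (7) and (16),
$$(\nu,\phi_j)\le C\tau H^2,\qquad(\nu,\phi_{j+1}-\phi_j-\phi_{j+2})\ge cH^2.$$
For $i\in\{j,j+2\}$, consider the integral of $\nu(\phi_{j+1}-\phi_i)$ over the edge joining $x_{j+1}$ and $x_i$. It is nonpositive if $v_i\ge v_{j+1}$, and it is at most $CH(v_{j+1})_+/s$ otherwise. Hence $v_{j+1}\ge csH$.

On $T$ we have $v=e$, so $|v|\le C\tau H$ and $|v'|\le C\tau$. Thus $s\le C\tau$, and $\nu\ge cH$ on a subinterval of $T$ of length $csH/\tau$ ending at $x_{j+1}$. It follows that
$$cH^2s^2/\tau^2\le(\nu,\phi_j)\le C\tau H^2,$$
that is, $\tau\ge cs^{2/3}$. □

## 6. Controls in higher dimensions

Let now $U_h$ consist of the continuous piecewise affine functions on a quasi-uniform, shape-regular simplicial mesh of a $d$-dimensional polyhedral domain or boundary. This set replaces $\Gamma$ in (2), (3).

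Let $J_h$ have the same form as before, with injective linear operators $S_h:U_h\to L^2(\Omega)$ that are bounded uniformly in $h$. This covers boundary and distributed control of the Laplace equation with Robin conditions.

**Theorem 5.** *In this setting, for $\|y_d\|_{0,\Omega}$ bounded and with $C$ independent of $h$,*
$$\|u_h(s)-\bar u_h\|\le Cs^{1/(2d+1)}\qquad\forall s\in(0,1].$$
*On every mesh there are a desired state and $c_h>0$ such that $\|u_h(s)-\bar u_h\|\ge c_hs^{1/(2d+1)}$ for all small $s$.*

*Proof.* Comparison with the control $u=b$ bounds $\|v\|$ and $\|\ell\|$. Relations (7) and (11) hold unchanged.

Consider a simplex $T$ with vertex values $v_0=\delta:=\max_Tv>0$ and $v_1,\dots,v_d$. Put $g_i:=(v_i)_-$ and $t_i:=\delta/(\delta+g_i)$. In the barycentric coordinates $\xi_1,\dots,\xi_d$, the set $\{v>0\}$ lies in the box $\{\xi_i\le t_i\}$. On the smaller box $\{\xi_i\le t_i/(2d)\}$ we have $v\ge\delta/2$. Writing $\asymp$ for two-sided bounds, the mean $\Lambda_T$ of $\nu$ therefore satisfies
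$$s\Lambda_T\asymp\delta\prod_{i=1}^dt_i,\qquad\frac1{|T|}\int_T\nu\phi_i\asymp t_i\Lambda_T\quad(i=0,\dots,d). \tag{17}$$

*Upper bound.* Let $M_T:=\Lambda_T+\max_T|v|$. Since $t_i\ge\delta/(2M_T)$, (17) gives $(\delta/M_T)^dt_i\le Cs$ for $i=1,\dots,d$. In particular, $\delta\le CM_Ts^{1/(d+1)}$.

For $r:=\min\{g_i,t_i\Lambda_T\}$ we have $t_i\ge r/M_T$ and $\delta\ge t_ig_i\ge r^2/M_T$. Hence $(r/M_T)^{2d+1}\le Cs$. The residuals in (11) thus satisfy
$$r_j\le Cs^{1/(2d+1)}\max_{T\ni x_j}M_T.$$
As in (8), $\sum_T|T|M_T^2\le C$. This proves the upper bound.

*Lower bound.* Fix the mesh and allow constants to depend on it. Choose adjacent vertices $z,z'$. Let $\bar v$ vanish at $z,z'$ and equal $-1$ at all other vertices, and let $\bar\ell$ represent $\delta_z$. This pair is complementary. Since $S_h^*$ maps onto $U_h$, it is the solution pair for some $y_d$.

As $s\to0$ we have $E:=\|e\|\to0$, $(\nu,\phi_z)\to1$ and $(\nu,\phi_{z'})\le CE$. For small $s$, only $z$ and $z'$ can carry positive values of $v$. Put
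$$\delta:=\max\{v(z),v(z')\}>0,\qquad g:=\big(\min\{v(z),v(z')\}\big)_-\le CE,\qquad t:=\frac\delta{\delta+g}.$$
By (17), simplices containing both vertices have $s\Lambda_T\asymp\delta^dt$. All others have $s\Lambda_T\le C\delta^{d+1}\le C\delta^dt$.

Since the total mass of $\nu$ is bounded below, we get $s\le C\delta^dt$, and $\Lambda_T\ge c$ on the simplices containing both vertices. The second relation in (17) now gives $t\le C(\nu,\phi_{z'})\le CE$. Hence $\delta=tg/(1-t)\le CE^2$ for small $s$, and $s\le CE^{2d+1}$. □

For distributed control in the plane, or boundary control in three dimensions, the sharp order with linear control elements is therefore $1/5$.

## 7. References

[1] Bourdaud G., Meyer Y.; *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal. 97, 1991, pp. 351–360.

[2] Casas E., Mateos M.; *Error estimates for the numerical approximation of Neumann control problems*, Comput. Optim. Appl. 39, 2008, pp. 265–295.

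[3] Chouly F., Hild P.; *On convergence of the penalty method for unilateral contact problems*, arXiv:1204.4136, 2012.

[4] Falk R.S.; *Error estimates for the approximation of a class of variational inequalities*, Math. Comp. 28, 1974, pp. 963–971.

[5] Grisvard P.; *Elliptic Problems in Nonsmooth Domains*, Pitman 1985.

[6] Grossmann C., Kunz H., Meischner R.; *Elliptic control by penalty techniques with control reduction*, IFIP Adv. Inf. Commun. Technol. 312, 2009, pp. 251–267.

[7] Grossmann C., Winkler M.; *A mesh-independence principle for quadratic penalties applied to semilinear elliptic boundary control*, Schedae Informaticae 21, 2012, pp. 9–26.

[8] Grossmann C., Winkler M.; *Mesh-independent convergence of penalty methods applied to optimal control with partial differential equations*, Optimization 62, 2013.

[9] Grossmann C., Zadlo M.; *A general class of penalty/barrier path-following Newton methods for nonlinear programming*, Optimization 54, 2005, pp. 161–190.

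[10] Hafemeyer D., Kahle C., Pfefferer J.; *Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem*, arXiv:1811.09260, 2018.

[11] Hintermüller M., Schiela A., Wollner W.; *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim. 24, 2014, pp. 108–126.

[12] Hinze M.; *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl. 30, 2005, pp. 45–61.

[13] Pang J.-S.; *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. 12, 1987, pp. 474–484.

[14] Wachsmuth D., Wachsmuth G.; *How not to discretize the control*, arXiv:1603.07099, 2016.
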